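\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}

\title{An Exact Optimality Criterion for Filling the Box in Behavioral-Feedback SIR Models, and the Optimal Control for a Class of Positive Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cheapest way to keep prevalence below a threshold in an SIR model whose infection rate depends on the susceptible fraction $x$ and the infected fraction $y$. Alutto, Cianfanelli, Como, Fagnani and Parise proved that the \emph{filling-the-box} strategy is optimal when the reproduction number increases in $x$ and does not increase in $y$. We drop both hypotheses. Under a mild regularity assumption, filling the box is optimal from every initial state if and only if the uncontrolled epidemic has two properties: its overshoot above the threshold does not jump from zero, and the elasticity of the infection rate obeys an integral bound. Epidemics with several waves are included. We then solve the problem for a class of rates on which filling the box can fail, containing all rates $b(x)g(y)$ with $(xb)'>0$ and $g'\ge0$. For this class a single intervention with non-increasing prevalence is optimal, and the optimal cost is an explicit minimum over two parameters. If moreover $g'>0$ and $1/g$ is convex, every nonzero optimal control ends with one total lockdown.
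\end{abstract}

\noindent\textbf{Key words.} Epidemic models, nonlinear incidence, state constraints, optimal control.

\noindent\textbf{MSC codes.} 34H05, 49N35, 92D30.

\section{Introduction}\label{sec:intro}
During an outbreak, public authorities must keep the number of active cases within the capacity of the hospitals, and the restrictions that achieve this are expensive. In the SIR model \cite{KM}, with a cost proportional to the reduction of contacts, the best policy is known. Miclo, Spiro and Weibull \cite{MSW} showed that one should do nothing until capacity is reached, and then hold prevalence there until it declines unaided. They called this \emph{filling the box}. Bounded controls and further cost terms are treated in \cite{AFG,FG}, and the dual problem of minimizing the peak under a budget in \cite{MR1}.

These works assume a constant infection rate. Real rates respond to the epidemic, in either direction. Voluntary distancing lowers transmission when cases are many \cite{CS}, while convex incidence laws raise it \cite{LHL,vdDW}. Fatigue can make transmission rebound and produce new waves.

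Our starting point is the work of Alutto et al.\ \cite{ACCFP}. They consider a $\mc C^2$ infection rate $\beta(x,y)$ with reproduction number $R=x\beta/\gamma$, and prove that filling the box is the unique optimal control if $R_x>0$ and $R_y\le0$. They also give a numerical example, violating these hypotheses, in which it is not optimal. They do not determine for which rates it is optimal, nor what replaces it.

Two other contributions are close to ours. Molina and Rapaport \cite{MR2} use Green's theorem to solve the dual problem for a class of planar systems. In the present model their hypotheses require a single wave, an incidence increasing in both variables where $R>1$, and the inequality $y\beta_y/\beta<R-1$ where $R>1$. This pointwise sufficient condition is therefore due to them. Freddi, Goreac, Li and Xu \cite{FGLX} keep the rate constant and characterize the state-dependent \emph{costs} for which the greedy policy is optimal. They compare a unit cost at the current state with the one at the state where the policy first acts, and our condition (C2) is the counterpart of that comparison. State-dependent rates were also studied recently in a minimum-time vaccination problem \cite{PJK}.

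We make two contributions. First, we characterize the rates for which filling the box is optimal from all initial states, with no monotonicity hypothesis (Theorem~\ref{thm:A}). The criterion is nonlocal, and it includes a condition that is automatic when $R_x>0$: there must be no tipping point between extinction and a large later wave. As one consequence, the theorem of \cite{ACCFP} remains true for $\mc C^1$ rates when $R_x>0$ is required only on the line $y=0$.

Second, we find the optimal control in a regime where filling the box can fail (Theorem~\ref{thm:B}). This result assumes $R_x>0$ and that $y\beta_y/(\beta(R-1))$ does not increase in $x$ where $R>1$, as happens for the usual convex incidence laws. Both theorems rest on writing the cost as a sum of prices paid for crossing uncontrolled orbits. The main step in the second is an exchange argument that merges two interventions into one without raising any of these prices.

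Section~\ref{sec:model} states the problem and the results. Section~\ref{sec:orbits} studies the uncontrolled orbits, and Section~\ref{sec:proofs} contains the optimality proofs. Counterexamples are collected in Section~\ref{sec:counter} and open questions in Section~\ref{sec:concl}.

\subsection{Notation}
We write $[a]_+=\max\{a,0\}$. The subscripts $x$ and $y$ denote partial derivatives. A function is $\mc C^1$ on a set if it has a $\mc C^1$ extension to an open neighborhood of that set. The ordinate of a point $P$ is $y_P$, and points are ordered componentwise. Controls that agree almost everywhere (a.e.) are identified.

\section{Controlled behavioral-feedback SIR model}\label{sec:model}
\subsection{Model definition}
Let $\mc S=\{(x,y)\in\R^2:x,y\ge0,\ x+y\le1\}$ and $\mc S_+=\{(x,y)\in\mc S:x,y>0\}$. Given a recovery rate $\gamma>0$ and an infection rate $\beta$, the model of \cite{ACCFP} is
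\begin{equation}\label{eq:sys}
\dot x=-(1-u)\gamma Ry,\qquad \dot y=\gamma\big((1-u)R-1\big)y,\qquad R(x,y)=\frac{x\beta(x,y)}{\gamma}.
\end{equation}
We allow all measurable controls $u:[0,\infty)\to[0,1]$. The following assumption is in force throughout the paper.

\begin{assumption}\label{as:1}
The rate $\beta$ is continuous on $\mc S$. On $\mc S_+$ it is positive, of class $\mc C^1$, and satisfies $\beta_y\ge-L_0\beta^2$ for some constant $L_0\ge0$.
\end{assumption}

The last inequality is automatic when $\beta$ is positive and $\mc C^1$ on all of $\mc S$, as in \cite{ACCFP}. It is also automatic when $\beta_y\ge0$, so rates such as $y^k$ with $k>0$ are allowed. On $\mc S_+$ we set
\[
\rho=1-\frac1R,\qquad f=\frac{\rho}{y},\qquad E=\frac{y\beta_y}{\beta}.
\]
Thus $\rho$ is the control that holds $y$ constant, and $E$ is the elasticity of the infection rate with respect to prevalence.

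\subsection{Problem statement}
Fix a threshold $\bar y\in(0,1]$ and let $\mc D=\{(x,y)\in\mc S_+:y\le\bar y\}$. A control is \emph{feasible} from $P\in\mc D$ if its solution stays in $\mc D$. The problem is to find
\[
V^*(P)=\inf\{J(u):u\text{ feasible from }P\},\qquad J(u)=\int_0^\infty u(t)\de t,
\]
and the controls attaining it.

\begin{proposition}\label{prop:wp}
\begin{enumerate}
\item[(i)] For every initial state in $\mc S_+$ and every control, \eqref{eq:sys} has a unique locally absolutely continuous solution. It stays in $\mc S_+$, $x$ is non-increasing, $y(t)\to0$, and $\int_0^\infty|\dot x|/x\de t\le\|\beta\|_\infty/\gamma$.
\item[(ii)] From every $P\in\mc D$ there is exactly one feasible control that vanishes a.e.\ on $\{t:y(t)<\bar y\}$. It equals $[\rho(x,\bar y)]_+$ a.e.\ on $\{t:y(t)=\bar y\}$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

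The control in (ii) is the \emph{filling-the-box} control, and we denote its cost by $V(P)$.

Let $(x^0(t),y^0(t))$ be the uncontrolled solution from $P\in\mc D$, and define its \emph{overshoot}
\[
\omega(P)=\Big[\max_{t\ge0}y^0(t)-\bar y\Big]_+ .
\]
We call $P$ \emph{safe} if $\omega(P)=0$. The safe states form the set $\mc D^-$, where $u\equiv0$ is the only optimal control. The other states form $\mc D^+$. For $P\in\mc D^+$ let
\begin{equation}\label{eq:Lambda}
T(P)=\inf\{t\ge0:y^0(t)>\bar y\},\qquad
\Lambda(P)=\gamma\int_0^{T(P)}(E-R+1)\big(x^0(t),y^0(t)\big)\de t .
\end{equation}

\subsection{Main results}
Our criterion involves the uncontrolled dynamics only.

\begin{theorem}\label{thm:A}
Let Assumption~\ref{as:1} hold and fix $\bar y$. Filling the box is optimal from every initial state in $\mc D$ if and only if both of the following hold:
\begin{enumerate}
\item[\rm(C1)] $\lim_{r\downarrow y}\omega(x,r)=0$ for every safe state $(x,y)$ with $y<\min\{\bar y,1-x\}$;
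\item[\rm(C2)] $\Lambda\le0$ on $\mc D^+$.
\end{enumerate}
If in addition $\Lambda<0$ on $\mc D^+\cap\{y<\bar y\}$, it is the only optimal control.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofA}. \end{proof}

Condition (C1) rules out states where an arbitrarily short lockdown would avert an overshoot of fixed size. As for (C2), we shall see that $e^{\Lambda(P)}$ is the ratio between the marginal costs of acting at the threshold and acting at $P$.

\begin{corollary}\label{cor:A}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] Suppose that $\beta_y\le0$ on $\mc S_+$ and that, for some $x_c\in[0,1]$, $R(x,0)>1$ exactly when $x>x_c$. Then filling the box is the unique optimal control for every threshold and initial state.
\item[(ii)] Suppose that $R_x>0$ on $\mc S_+$. Then filling the box is optimal for every threshold and initial state if and only if $E\le R-1$ wherever $R>1$.
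\item[(iii)] Suppose that $\beta_y>0$ on $\mc S_+$. Then, whatever the threshold, filling the box is optimal from no state of $\mc D^+$.
\end{enumerate}
\end{corollary}

Item (i) contains \cite[Theorem 2.3]{ACCFP}. Item (ii) shows that the non-strict form of the condition of \cite{MR2} is exact when $R_x>0$.

\begin{example}
Let $\beta=b/(1+\nu(x)y)$, with a constant $b>0$ and any $\mc C^1$ responsiveness $\nu\ge0$. A sharp fall of $\nu$ as the epidemic advances models fatigue, and $R(\cdot,\bar y)$ may cross $1$ any number of times. Such rates are outside the scope of \cite{ACCFP,MR2}, but Corollary~\ref{cor:A}(i) applies to all of them.
\end{example}

Item (iii) shows that positive feedback calls for a different policy. We determine it under the following hypothesis.

\begin{assumption}\label{as:2}
(a) $R_x>0$ on $\mc S_+$. (b) For each $y\le\bar y$, the function $\theta=E/(R-1)$ is non-increasing in $x$ on $\{R>1\}$. We say that the assumption holds \emph{strictly} if $\theta$ is strictly decreasing in $x$ there.
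\end{assumption}

\begin{example}\label{ex:sep}
Let $\beta=b(x)g(y)$ with $b,g>0$ and $(xb)'>0$ on $(0,1)$. Then $E=yg'/g$ does not depend on $x$. Hence Assumption~\ref{as:2} holds if $g'\ge0$, and strictly if $g'>0$.
\end{example}

Suppose that Assumption~\ref{as:2} holds and let $P\in\mc D^+$. There is a unique $\bar x$ with $R(\bar x,\bar y)=1$. Let $\Gamma$ be the set of states in $\mc S_+$ whose uncontrolled solution passes through $(\bar x,\bar y)$. Let $\mc K(P)$ be the two-parameter family of pairs $A=(x_1,y_1)$, $B=(x_2,y_2)$ such that
\[
A\in\{(x^0(t),y^0(t)):0\le t\le T(P)\},\qquad B\in\Gamma,\qquad B\le A .
\]
For such a pair set
\begin{equation}\label{eq:Phi}
\Phi(A,B)=\frac1\gamma\left(\log\frac{y_1}{y_2}+\int_{x_2}^{x_1}\min_{y_2\le y\le y_1}\frac{\rho(x,y)}{y}\de x\right),
\end{equation}
and let $m(x)$ be the largest $y$ attaining the inner minimum. Lemma~\ref{lem:box} shows that $m$ is non-decreasing on $(x_2,x_1)$. It also shows that the graph of $m$, completed by vertical segments at its jumps and its ends, is a controlled trajectory from $A$ to $B$. Let $u_{A,B}$ be the control that vanishes until $A$ is reached, steers the state along this completed graph to $B$, and vanishes afterwards. Filling the box is the case $y_1=y_2=\bar y$.

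\begin{theorem}\label{thm:B}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $P\in\mc D^+$. Then
\[
V^*(P)=\min_{(A,B)\in\mc K(P)}\Phi(A,B),
\]
and $u_{A,B}$ is optimal for every minimizing pair. This control is active on a single time interval, during which $y$ does not increase. If Assumption~\ref{as:2} holds strictly, there are no other optimal controls.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofB}. \end{proof}

For the most common convex incidence laws only one parameter remains.

\begin{corollary}\label{cor:B}
Let $\beta=b(x)g(y)$ be as in Example~\ref{ex:sep}, with $g'>0$ and $1/g$ convex on $(0,1)$, and let $P\in\mc D^+$. Every optimal control agrees with filling the box up to some time $t_1\ge0$. It then equals $1$ for a positive time, until $\Gamma$ is reached, and vanishes afterwards. If $t_1>0$, then $\rho/y$ takes the same value at the two ends of the lockdown.
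\end{corollary}

The corollary covers $g=y^k$, $g=1+ky$ and $g=e^{ky}$ for $k>0$. For $g=y$, the switching condition says that the reproduction numbers at the two ends of the lockdown satisfy $1/R_1+1/R_2=1$. A holding phase followed by full suppression also arises in \cite{MRPL}, for a constant rate and an intervention of limited duration.

\begin{remark}
The numerical example of \cite{ACCFP} uses $\beta=(1-0.7x)y$. By Corollary~\ref{cor:A}(iii), filling the box is suboptimal for this rate whenever any control is needed. Corollary~\ref{cor:B} describes the optimal controls when the initial susceptible fraction $x_0$ is below $5/7$. Indeed $(xb)'>0$ on $[0,x_0]$, and $b$ can be modified to the right of $x_0$ without changing the problem.
\end{remark}

\section{Uncontrolled orbits and the cost of crossing them}\label{sec:orbits}
An \emph{arc} is the restriction of a solution $X(t)=(x(t),y(t))$ to a time interval, and its cost is the integral of $u$ over that interval. An arc is \emph{free} if $u=0$, and is a \emph{lockdown} if $u=1$. A lockdown is a vertical segment, and going from ordinate $y'$ down to $y$ costs $\gamma^{-1}\log(y'/y)$.

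\subsection{Comparison with the uncontrolled orbits}
From \eqref{eq:sys} we get
\begin{equation}\label{eq:key}
\dot y=-\rho\,\dot x-\gamma uy .
\end{equation}
Dividing by $y$ expresses the cost as a line integral, a device used in \cite{MR1,MR2} and going back to \cite{Miele}:
\begin{equation}\label{eq:line}
\gamma\int_{t_1}^{t_2}u\de t=\log\frac{y(t_1)}{y(t_2)}+\int_{t_1}^{t_2}f(x,y)\,|\dot x|\de t .
\end{equation}
Conversely, take a curve in $\mc S_+$ that is Lipschitz when parametrized by $z=1-x-y$. It is an arc as soon as
\begin{equation}\label{eq:real}
0\le-\frac{\mathrm dx}{\mathrm dz}\le R\quad\text{a.e.},
\end{equation}
as one sees by setting $\mathrm dt=\mathrm dz/(\gamma y)$ and $u=1+R^{-1}\,\mathrm dx/\mathrm dz$.

The uncontrolled solution from $(x_0,r)\in\mc S_+$ traces the graph of a function $\eta_r$, which we call its \emph{orbit}. It satisfies $\eta_r'=-\rho(x,\eta_r)$ and tends to $0$ at the limiting abscissa. We extend it by zero to a continuous function on $[0,x_0]$. If $r<r'$, uniqueness of solutions gives $\eta_r<\eta_{r'}$ wherever $\eta_r>0$. Hence a state of $\mc D$ lying vertically above a state of $\mc D^+$ belongs to $\mc D^+$. By continuous dependence, $\mc D^+$ is relatively open in $\mc D$.

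\begin{lemma}\label{lem:gap}
Let $L=L_0\|\beta\|_\infty$. Let $(x,y)$ be a controlled solution, $\eta$ an orbit, and $d(t)=y(t)-\eta(x(t))$. If $\eta(x(\cdot))$ is defined and positive on $[t_1,t]$, then
\[
d(t)=G(t_1,t)\,d(t_1)-\gamma\int_{t_1}^tG(\tau,t)\,u(\tau)y(\tau)\de\tau,
\]
where $G(\tau,\tau')=\exp\int_\tau^{\tau'}\alpha$ for an integrable function $\alpha$, and $G(\tau,\tau')\ge e^{-L}$ for $t_1\le\tau\le\tau'\le t$.
\end{lemma}
\begin{proof}
By \eqref{eq:key}, $\dot d=\alpha d-\gamma uy$ with $\alpha=|\dot x|\int_0^1\rho_y(x,\eta(x)+\sigma d)\de\sigma$. Since $\rho_y=\gamma\beta_y/(x\beta^2)\ge-\gamma L_0/x$, the bound on $G$ follows from Proposition~\ref{prop:wp}(i).
\end{proof}

\subsection{Labels and prices}
A \emph{label} on a region is a $\mc C^1$ function $h$ that is constant along orbits and has $h_y>0$. For instance, the map $(x,\eta_r(x))\mapsto r$ is a label wherever $\eta_r(x)>0$. We call it the \emph{label based at $x_0$}. To any label we associate the \emph{price}
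\[
c=\frac1{\gamma\,y\,h_y}.
\]

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(i)] Along free arcs, $\frac{\mathrm d}{\mathrm dt}\log c=\gamma(E-R+1)$.
\item[(ii)] Along any arc in the domain of $h$, the label is non-increasing. If it goes from $s_0$ down to $s_1$, the arc costs $\int_{s_1}^{s_0}c(X_s)\de s$, where $X_s$ is the last point of the arc with label $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(x_0,r)$ be a point of the arc. Differentiating $h(x,\eta_r(x))=h(x_0,r)$ in $r$ shows that $h_y\,\partial_r\eta_r$ is constant along the orbit. The variational equation gives $\frac{\mathrm d}{\mathrm dt}\log\partial_r\eta_r=-\rho_y\dot x=\gamma E$. Hence $\frac{\mathrm d}{\mathrm dt}\log h_y=-\gamma E$, an identity found in \cite{ACCFP} for $\mc C^2$ rates. Together with $\dot y/y=\gamma(R-1)$ this proves (i).

(ii) Constancy along orbits means $h_x=\rho h_y$. By \eqref{eq:key}, $\dot h=-\gamma uyh_y$, that is, $u=-c\,\dot h$. Moreover $X(t)=X_{h(X(t))}$ whenever $\dot h(t)\ne0$. The formula is the change of variables $s=h(X(t))$, which is monotone and absolutely continuous.
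\end{proof}

\subsection{Geometry of the unimodal case}
The objects in the next lemma come from \cite{ACCFP}. We include a proof because we do not assume $\beta_y\le0$.

\begin{lemma}\label{lem:geo}
Suppose that $R_x>0$ on $\mc S_+$.
\begin{enumerate}
\item[(i)] Every uncontrolled solution in $\mc S_+$ reaches $\{R\le1\}$, and has $R<1$ at all later times.
\end{enumerate}
Suppose also that $\mc D^+\ne\emptyset$, and let $\mc W=\mc D^+\cup\Gamma$.
\begin{enumerate}
\item[(ii)] $\Gamma=\{(\lambda(y),y):y\in I\}$, where $I$ is $(0,\bar y]$ or $[\hat y,\bar y]$ with $\hat y>0$, and $\lambda$ is continuous and strictly decreasing. Moreover $\mc D^+=\{(x,y)\in\mc D:y\in I,\ x>\lambda(y)\}$, and $R>1$ on $\mc D^+$. In particular, $\mc W\cap\{y\ge\delta\}$ is compact for every $\delta>0$.
\item[(iii)] Let $h(P)$ be the abscissa at which the orbit of $P\in\mc W$ first meets $\{y=\bar y\}$. Then $h$ is continuous on $\mc W$, strictly increasing in $x$, equal to $\bar x$ exactly on $\Gamma$, and a label on $\mc D^+$.
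\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim holds because $y\to0$. The second holds because $\dot R=-\gamma yR_x<0$ wherever $R=1$.

(ii) By (i), $R>1$ on the whole free arc from $P\in\mc D^+$ up to time $T(P)$. Since $R(0,\bar y)=0$, the point $\bar x$ exists, and this arc ends to the right of it. Again by (i), the backward solution from $(\bar x,\bar y)$ enters $\{R>1\}$ and stays there. Along it $x$ increases, $y$ decreases, and $x+y$ grows at rate $\gamma y$. So either $y\to0$, or it reaches the line $x+y=1$ at some ordinate $\hat y>0$. This describes $\Gamma$.

A state to the right of $\Gamma$ has $R>1$, and its orbit cannot meet $\Gamma$. That orbit therefore rises until it exceeds $\bar y$. Conversely, the free arc from $P\in\mc D^+$ up to time $T(P)$ is a graph over $[y_P,\bar y]$ that ends to the right of $\Gamma$. It thus lies to the right of $\Gamma$ at all common ordinates. This forces $y_P\in I$, because no state lies to the right of $(1-\hat y,\hat y)$.

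(iii) The threshold is reached from $P\in\mc W$ within time $1/(\gamma y_P)$. So if $P_n\to P$ in $\mc W$, every limit point of $(h(P_n),\bar y)$ lies on the orbit of $P$ and has abscissa at least $\bar x$. By (i) the orbit has only one such point, which gives continuity. Strict monotonicity holds because orbits do not cross, and $h=\bar x$ on $\Gamma$ by definition. From $\mc D^+$ the threshold is met transversally, so $h$ is $\mc C^1$ there by the implicit function theorem. On the threshold $h_x=1$, whence $h_y=1/\rho>0$. This sign is preserved along orbits, since $h_y\,\partial_r\eta_r$ is constant on them.
\end{proof}

\section{Proofs of optimality}\label{sec:proofs}
\subsection{Cost of filling the box}
We first compute how the candidate value function $V$ varies with prevalence. No monotonicity of $R$ is assumed, and orbits may be tangent to the threshold.

\begin{proposition}\label{prop:V}
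\begin{enumerate}
\item[(i)] $V$ is constant along free arcs contained in $\mc D$, vanishes exactly on $\mc D^-$, and satisfies $V\le e^L\omega/(\gamma\bar y)$.
\item[(ii)] If $(x_0,r_1)$ and $(x_0,r_2)$ belong to $\mc D^+$ and $r_1<r_2$, then
\begin{equation}\label{eq:dV}
V(x_0,r_2)-V(x_0,r_1)=\frac1\gamma\int_{r_1}^{r_2}e^{\Lambda(x_0,r)}\,\frac{\mathrm dr}{r},
\end{equation}
and the integrand is left-continuous. In particular, $V$ is non-decreasing in $y$ on $\mc D$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By the uniqueness in Proposition~\ref{prop:wp}(ii), filling the box follows a free arc for as long as that arc remains in $\mc D$. This gives the first claim, and the second follows since a control of zero cost is feasible only from safe states.

For the bound, apply Lemma~\ref{lem:gap} to the filling-the-box solution and the orbit $\eta$ from the same state $P$. Then $d\le0$, so $\eta(x(t))\ge y(t)$ remains positive. Since $uy=u\bar y$ a.e., we get $-d(t)\ge\gamma\bar ye^{-L}\int_0^tu$. Whenever $y(t)=\bar y$ we have $-d(t)\le\omega(P)$, and no cost accrues at other times.

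(ii) Use the label based at $x_0$, and let $\xi(r)=\sup\{x\le x_0:\eta_r(x)>\bar y\}$ be the abscissa at which $\eta_r$ leaves $\mc D$. The function $\xi$ is non-decreasing and lower semicontinuous, hence left-continuous. So is
\[
\Lambda(x_0,r)=\int_{\xi(r)}^{x_0}\rho_y(x,\eta_r(x))\de x-\log\frac{\bar y}r .
\]

Consider the filling-the-box solution from $(x_0,r_2)$, and let $r\in[r_1,r_2]$. If the solution has label $r$ at an abscissa $x\ge\xi(r)$, it follows $\eta_r$ up to $(\xi(r),\bar y)$. In particular it stays on or above $\eta_{r_1}$ while $x\ge\xi(r_1)$. Since $y\to0$, it reaches the abscissa $\xi(r_1)$ in finite time.

At the abscissa $\xi(r)$ its label is at most $r$, by feasibility. It therefore takes the label $r$ at some $x\ge\xi(r)$, and passes through $(\xi(r),\bar y)$. This is its last point with label $r$, because $\eta_r$ exceeds $\bar y$ at points arbitrarily close to the left of $\xi(r)$.

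Thus the solutions from $(x_0,r_2)$ and $(x_0,r_1)$ both pass through $(\xi(r_1),\bar y)$, the latter at no cost. By Lemma~\ref{lem:price}(ii), the left side of \eqref{eq:dV} equals $\int_{r_1}^{r_2}c(\xi(r),\bar y)\de r$. By Lemma~\ref{lem:price}(i),
\begin{equation}\label{eq:ratio}
c(\xi(r),\bar y)=e^{\Lambda(Q)}c(Q)\qquad\text{for all }Q=(x,\eta_r(x)),\quad\xi(r)\le x\le x_0 .
\end{equation}
Taking $Q=(x_0,r)$, where $c=1/(\gamma r)$, gives \eqref{eq:dV}.
\end{proof}

\begin{remark}\label{rem:bad}
Filling the box is not optimal if its trajectory visits a state $(x,\bar y)$ where $0<R-1<E$. Indeed, for $r$ slightly below $\bar y$ the time $T(x,r)$ is small and positive, so $\Lambda(x,r)>0$. Then \eqref{eq:dV} gives $V(x,\bar y)>V(x,r)+\gamma^{-1}\log(\bar y/r)$, and inserting a short lockdown lowers the cost.
\end{remark}

\subsection{Proof of Theorem \ref{thm:A}}\label{sec:proofA}
A \emph{pulse control} is the indicator function of a finite union of bounded intervals. The next lemma allows us to test optimality against pulse controls only.

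\begin{lemma}\label{lem:pulse}
Let $\eps>0$.
\begin{enumerate}
\item[(i)] An arc in $\mc D$ of finite duration can be replaced by an arc in $\mc D$ with the same endpoints, made of finitely many lockdowns and free arcs, at an extra cost of at most $\eps$. Each lockdown is followed by a (possibly trivial) free arc that ends on the original arc.
\item[(ii)] For every $P\in\mc D$, $V^*(P)$ is the infimum of $J$ over feasible pulse controls.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Partition the time interval by points $t_i$ with mesh $\delta$. For small $\delta$, the solution of $\eta'=-\rho(x,\eta)$ through $X(t_{i+1})$ exists on $[x(t_{i+1}),x(t_i)]$ and stays within $O(\delta)$ of $X(t_{i+1})$, uniformly in $i$. Let $D=\log y-\log\eta(x)$ on $[t_i,t_{i+1}]$. By \eqref{eq:key},
\[
\dot D=|\dot x|\big(f(x,y)-f(x,\eta(x))\big)-\gamma u=\kappa D-\gamma u,
\]
where $|\kappa(t)|\le M$ for a constant $M$ independent of $i$ and $\delta$. Since $D(t_{i+1})=0$, it follows that
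\[
0\le D\le\gamma e^{M\delta}\int_{t_i}^{t_{i+1}}u\de t .
\]
So this piece of orbit lies below the arc, hence in $\mc D$. Replace the arc on $[t_i,t_{i+1}]$ by a lockdown of duration $D(t_i)/\gamma$ followed by the free arc along $\eta$. The total cost grows by a factor of at most $e^{M\delta}$.

(ii) Let $u$ be feasible with $J(u)<\infty$. Since $y\to0$, there are arbitrarily large $t_1$ such that $y\le y(t_1)$ on $[t_1,\infty)$. Choose one with $\gamma e^L\int_{t_1}^\infty u<1-e^{-\gamma\eps}$. Let $\eta$ be the orbit of $Q=(x(t_1),e^{-\gamma\eps}y(t_1))$. As long as $\eta(x(t))>0$, Lemma~\ref{lem:gap} gives
\[
d(t)\ge G(t_1,t)\,y(t_1)\Big(1-e^{-\gamma\eps}-\gamma e^L\int_{t_1}^\infty u\de\tau\Big)>0 .
\]
Hence $\eta(x(t))\le y(t)\le\bar y$ for all $t\ge t_1$. Also $\eta$ vanishes at $\lim x(t)$, and so to the left of it. Thus $Q$ is safe. Now apply (i) on $[0,t_1]$, add a lockdown of duration $\eps$, and stop controlling. This is a feasible pulse control of cost at most $J(u)+2\eps$.
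\end{proof}

We now prove the theorem in four steps.

\medskip\noindent\emph{Step 1: reduction to one inequality.} We claim that $V=V^*$ on $\mc D$ if and only if
\begin{equation}\label{eq:lip}
V(x,y')-V(x,y)\le\frac1\gamma\log\frac{y'}y\qquad\text{for all }(x,y),(x,y')\in\mc D\text{ with }y<y'.
\end{equation}
The function $V^*$ satisfies \eqref{eq:lip}, because a lockdown leads from $(x,y')$ to $(x,y)$. Conversely, assume \eqref{eq:lip} and follow a feasible pulse control. Then $V$ is constant on each free arc, drops by at most the cost on each lockdown, and is zero after the last lockdown. So the control costs at least the initial value of $V$, and Lemma~\ref{lem:pulse}(ii) gives $V^*=V$.

\medskip\noindent\emph{Step 2: sufficiency.} Assume (C1) and (C2). Inequality \eqref{eq:lip} is trivial if both states are safe, and follows from \eqref{eq:dV} if neither is. Otherwise, let $r_0\in[y,y')$ be the largest safe ordinate at the abscissa $x$. By (C1) and Proposition~\ref{prop:V}(i), $V(x,r)\to0$ as $r\downarrow r_0$. Then \eqref{eq:dV} gives $V(x,y')\le\gamma^{-1}\log(y'/r_0)$, which implies \eqref{eq:lip}.

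\medskip\noindent\emph{Step 3: necessity.} Assume \eqref{eq:lip}. If $\Lambda(x,r)>0$ at some state of $\mc D^+$, then $\Lambda(x,\cdot)>0$ on an interval by left-continuity, and \eqref{eq:dV} contradicts \eqref{eq:lip}. So (C2) holds.

Suppose that (C1) fails at a safe state $(x_0,r_0)$. As $r\downarrow r_0$, the orbits $\eta_r$ decrease to an upper semicontinuous function $\eta_*\ge0$ on $[0,x_0]$, with $\eta_*(x_0)=r_0<\bar y$. By continuous dependence, $\eta_*$ solves $\eta'=-\rho(x,\eta)$ near every point where it is positive. By upper semicontinuity it is continuous at its zeros as well. For some $\delta>0$ the nested compact sets $\{\eta_r\ge\bar y+\delta\}$ are all non-empty, so $\eta_*(x_1)>\bar y$ at some $x_1$.

Since $(x_0,r_0)$ is safe, $\eta_*$ has a zero in $(x_1,x_0)$. Let $x_2$ be the smallest one. Let $x_-<x_2<x_+$ be the nearest points on either side where $\eta_*=r_0$, so that $\eta_*\le r_0$ on $[x_-,x_+]$. The orbit of $(x_+,r_0)$ follows $\eta_*$ until it vanishes, so this state is safe. The orbit of $(x_-,r_0)$ follows $\eta_*$ up to $x_1$, so this state is not safe.

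By Dini's theorem, $\eta_r<\bar y$ on $[x_-,x_+]$ for $r>r_0$ close to $r_0$. Also $\eta_r>0$ there, since $\eta_r(x_-)\ge r_0$. Proposition~\ref{prop:V} and \eqref{eq:lip} now give
\[
0<V(x_-,r_0)\le V(x_-,\eta_r(x_-))=V(x_+,\eta_r(x_+))\le\frac1\gamma\log\frac{\eta_r(x_+)}{r_0}.
\]
The right side tends to $0$ as $r\downarrow r_0$, a contradiction.

\medskip\noindent\emph{Step 4: uniqueness.} Assume (C1), (C2), and $\Lambda<0$ on $\mc D^+\cap\{y<\bar y\}$. Let $u$ be optimal. Its tails are optimal too, so $\int_t^\infty u=V(X(t))$ for all $t$. Fix $t_0$ with $y(t_0)<\bar y$. We show that $u=0$ a.e.\ on a right neighborhood of $t_0$. This is clear if $X(t_0)$ is safe.

Otherwise, use the label based at $x(t_0)$. Take $t_1>t_0$ so close to $t_0$ that the arc on $[t_0,t_1]$, and the pieces of orbit joining it back to the line $x=x(t_0)$, lie in $\mc D^+\cap\{y<\bar y\}$. Let $r_0\ge r_1$ be the labels at times $t_0$ and $t_1$. By Lemma~\ref{lem:price}(ii), \eqref{eq:dV} and \eqref{eq:ratio},
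\[
\int_{r_1}^{r_0}c(X_r)\de r=\int_{t_0}^{t_1}u\de t=V(X(t_0))-V(X(t_1))=\int_{r_1}^{r_0}e^{\Lambda(X_r)}c(X_r)\de r .
\]
Since $\Lambda(X_r)<0$, this forces $r_1=r_0$, so $u=0$ a.e.\ on $[t_0,t_1]$.

The continuous function $t\mapsto\int_0^tu$ thus has zero right derivative throughout the relatively open set $\{t:y(t)<\bar y\}$, and is locally constant there. By Proposition~\ref{prop:wp}(ii), $u$ is the filling-the-box control. \qed

\begin{proof}[Proof of Corollary~\ref{cor:A}]
By continuous dependence, (C1) holds at a safe state $P$ if all uncontrolled solutions starting near $P$ stay below $\bar y$ after a common time $t_1$.

(i) The uncontrolled solution from $P$ has $\lim x^0(t)\le x_c$, since otherwise $y^0$ would eventually increase. So at some time $t_1$ we have $y<\bar y$ and $x+y<x_c+\bar y$, for this solution and for nearby ones. Afterwards $y<\bar y$ while $x\ge x_c$, because $x+y$ decreases. Once $x\le x_c$ we have $R(x,y)\le R(x,0)\le1$, so $y$ no longer increases. This gives (C1). Since $E\le0$ and $\dot y/y=\gamma(R-1)$, we have $\Lambda(x,y)\le-\log(\bar y/y)$. This gives (C2) and the strict inequality needed for uniqueness.

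(ii) For (C1), take $t_1$ at which $R<1$ and $y<\bar y$, and use Lemma~\ref{lem:geo}(i). By the same lemma the arc in \eqref{eq:Lambda} lies in $\{R>1\}$, so the stated inequality implies (C2). If the inequality fails at a state $Q$, apply Remark~\ref{rem:bad} with $\bar y=y_Q$ and initial state $Q$.

(iii) From $\mc D^+$ the cost $V$ is positive, so filling the box visits a point of the threshold where $R>1$. It then moves along the threshold until $R=1$. At that point $E>0$, so $0<R-1<E$ just before it. Remark~\ref{rem:bad} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}\label{sec:proofB}
In this subsection Assumption~\ref{as:2} holds, and $h$ and $\mc W$ are those of Lemma~\ref{lem:geo}. When $\mc D^+$ contains a state with label $s$ and ordinate $y$, that state is unique. We denote its abscissa by $\chi(s,y)$ and its price by $q(s,y)$. The first lemma says that high prevalence is relatively cheaper on the orbits that are crossed earlier.

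\begin{lemma}\label{lem:cross}
Let $\bar x<s'<s$ and $y<y'\le\bar y$, and suppose that $q(s,y)$ is defined. Then all the terms below are defined, and
\[
\frac{q(s,y')}{q(s,y)}\le\frac{q(s',y')}{q(s',y)} .
\]
The inequality is strict if Assumption~\ref{as:2} holds strictly.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geo}, moving left from $(\chi(s,y),y)$ to $\Gamma$ one meets every label in $(\bar x,s)$. Following an orbit one meets every ordinate in $[y,\bar y]$. So the terms are defined. By Lemma~\ref{lem:price}(i), $\mathrm d\log c/\mathrm d\log y=\theta-1$ along orbits, and hence
\[
\log\frac{q(s,y')}{q(s,y)}=\int_y^{y'}\big(\theta(\chi(s,v),v)-1\big)\frac{\mathrm dv}v .
\]
Since $\chi$ is strictly increasing in $s$, the claim follows.
\end{proof}

A \emph{descent} is a non-constant compact curve in $\mc W$ along which both coordinates are non-increasing. Since $R\ge1$ on $\mc W$, condition \eqref{eq:real} holds, so a descent is an arc, with $u\ge\rho$. Only its last point can lie on $\Gamma$, because $\lambda$ is strictly decreasing. Hence $u>0$ a.e.\ on it, and $h$ strictly decreases along it, say from $s_0$ to $s_1$. Its ordinate is therefore a continuous non-decreasing function $Y$ of the label, which we call its \emph{profile}. By Lemma~\ref{lem:price}(ii), and monotone convergence if $s_1=\bar x$, its cost is
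\begin{equation}\label{eq:profile}
\int_{s_1}^{s_0}q(s,Y(s))\de s .
\end{equation}

The best descent between two given points is found by pointwise minimization. The monotonicity of the minimizer is a standard comparative statics argument \cite{Topkis}.

\begin{lemma}\label{lem:box}
Let $A=(x_1,y_1)$ and $B=(x_2,y_2)$ be distinct points of $\mc W$ with $B\le A$, and define $\Phi(A,B)$ and $m$ as in \eqref{eq:Phi}. Then $m$ is non-decreasing on $(x_2,x_1)$, and its completed graph is a descent from $A$ to $B$ of cost $\Phi(A,B)$. No descent from $A$ to $B$ is cheaper. If Assumption~\ref{as:2} holds strictly, the inner minimizer in \eqref{eq:Phi} is unique for all but countably many $x$, and every other descent from $A$ to $B$ is more expensive.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geo}(ii), the rectangle with corners $A$ and $B$ lies in $\mc W$, and its part with $x>x_2$ lies in $\mc D^+$. On that part $f>0$ and $\partial\log f/\partial\log y=\theta-1$. So for $y<y'$ the ratio $f(x,y')/f(x,y)$ is non-increasing in $x$.

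Let $x_2<x<x'<x_1$ and $y_2\le y<m(x)$. Then $f(x,m(x))\le f(x,y)$ implies $f(x',m(x))\le f(x',y)$. Hence $m(x')\ge m(x)$, and the completed graph is a descent. Every descent from $A$ to $B$ stays in the rectangle, so \eqref{eq:line} gives both the cost of the completed graph and its minimality.

In the strict case we get $f(x',m(x))<f(x',y)$, so every minimizer at $x'$ is at least $m(x)$. The minimizer is thus unique at each continuity point of $m$. A descent of cost $\Phi(A,B)$ then has ordinate $m(x)$ for a.e.\ $x$. Being monotone, it is the completed graph.
\end{proof}

The next lemma is the exchange argument. It applies to two descents separated by a free arc on the orbit with label $s_1$.

\begin{lemma}\label{lem:merge}
Let $\bar x\le s_2<s_1<s_0$. Consider descents with profiles $Y_1$ on $[s_1,s_0]$ and $Y_2$ on $[s_2,s_1]$, where $Y_1(s_1)\le Y_2(s_1)$. There is a descent with profile $Y$ on $[s_2,s_0]$ such that $Y(s_0)\ge Y_1(s_0)$ and $Y(s_2)\le Y_2(s_2)$, and whose cost is at most the sum of the two costs. Its cost is strictly smaller if Assumption~\ref{as:2} holds strictly and $Y_1(s_1)<Y_2(s_1)$.
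\end{lemma}
\begin{proof}
Let $\ell$ minimize $q(s_1,\cdot)$ over $[Y_1(s_1),Y_2(s_1)]$, and set
\[
Y=\max\{Y_1,\ell\}\ \text{ on }[s_1,s_0],\qquad Y=\min\{Y_2,\ell\}\ \text{ on }[s_2,s_1].
\]
This curve consists of the part of the first descent above the level $\ell$, a leftward horizontal segment, and the part of the second descent below $\ell$. Any of these parts may be empty. So it is a descent, and it satisfies the endpoint inequalities.

We compare prices label by label. If $s>s_1$ and $Y_1(s)<\ell$, then $Y_1(s)\in[Y_1(s_1),\ell)$. Lemma~\ref{lem:cross} and the choice of $\ell$ give
\[
\frac{q(s,\ell)}{q(s,Y_1(s))}\le\frac{q(s_1,\ell)}{q(s_1,Y_1(s))}\le1 .
\]
If $s_2<s<s_1$ and $Y_2(s)>\ell$, then $Y_2(s)\in(\ell,Y_2(s_1)]$, and in the same way
\[
\frac{q(s,Y_2(s))}{q(s,\ell)}\ge\frac{q(s_1,Y_2(s))}{q(s_1,\ell)}\ge1 .
\]
So the integrand in \eqref{eq:profile} has not increased at any label. If $Y_1(s_1)<Y_2(s_1)$, then by continuity one of the two cases occurs on an interval adjacent to $s_1$. Under the strict assumption, the first inequality of that case is strict.
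\end{proof}

Prevalence increases along orbits in $\mc W$. The endpoint inequalities therefore mean that the merged descent can be joined by free arcs to the start of the first descent and to the end of the second.

For $P,Q\in\mc W$ with $h(P)>h(Q)$, let
\[
\mc K(P,Q)=\{(A,B)\in\mc W^2:\ h(A)=h(P),\ y_A\ge y_P,\ h(B)=h(Q),\ y_B\le y_Q,\ B\le A\}.
\]
If $Q\in\Gamma$ then $\mc K(P,Q)\subseteq\mc K(P)$, with equality for $Q=(\bar x,\bar y)$.

\begin{proposition}\label{prop:one}
Suppose that an arc in $\mc W$ leads from $P$ to $Q$ in finite time at cost $J_0$, and that $h(P)>h(Q)$. Then $\Phi$ attains its minimum on $\mc K(P,Q)$, and this minimum is at most $J_0$. In particular, $P$ is joined to $Q$ by a free arc, a descent and a free arc, at cost at most $J_0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:pulse}(i). The new free arcs lie in $\mc D$ and end in $\mc W$, so they lie in $\mc W$. The lockdowns lie vertically above points of these arcs, so they are descents. There is at least one, since $h(P)>h(Q)$. Repeated use of Lemma~\ref{lem:merge} merges them into a single descent of cost at most $J_0+\eps$, with endpoints $(A,B)\in\mc K(P,Q)$. By Lemma~\ref{lem:box}, $\Phi(A,B)\le J_0+\eps$.

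The function $\Phi$ is continuous, and $\Phi(A,B)\ge\gamma^{-1}\log(y_P/y_B)$ because $f\ge0$ on $\mc W$. By Lemma~\ref{lem:geo}, its sublevel sets in $\mc K(P,Q)$ are compact. Letting $\eps\to0$ proves the first claim, and Lemma~\ref{lem:box} gives the second.
\end{proof}

We can now prove the theorem. Let $u$ be feasible from $P\in\mc D^+$ with $J(u)<\infty$. While the solution is in $\mc D^+$, \eqref{eq:line} gives $y\ge y_Pe^{-\gamma J(u)}$. Since $y\to0$, it first leaves $\mc D^+$ at a finite time $t^+$, and $X(t^+)\in\Gamma$ by Lemma~\ref{lem:geo}(ii). Continue from there along $\Gamma$ to $(\bar x,\bar y)$ at no cost. Proposition~\ref{prop:one} shows that $\Phi$ has a minimum on $\mc K(P)$ and that it is at most $J(u)$. Conversely, each $u_{A,B}$ is feasible and costs $\Phi(A,B)$, by Lemma~\ref{lem:box} and because the states of $\Gamma$ are safe. This proves all the assertions except the last.

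Suppose now that Assumption~\ref{as:2} holds strictly and that $u$ is optimal. Let $t^-$ be the last time before $t^+$ at which the label equals $h(P)$. Then $u=0$ a.e.\ outside $[t^-,t^+]$. We claim that $y$ is non-increasing on this interval.

If not, there are $t^-<t_a<t_b<t^+$ with $y(t_a)<y(t_b)$, and then
\[
h(P)>h(X(t_a))\ge h(X(t_b))>\bar x .
\]
Apply Proposition~\ref{prop:one} separately on $[0,t_a]$, $[t_a,t_b]$ and $[t_b,t^+]$, leaving the middle arc unchanged if it is free. We obtain an optimal control made of two or three descents, joined by free arcs. The first descent ends at an ordinate at most $y(t_a)$, and the last starts at an ordinate at least $y(t_b)$. So some two consecutive descents are separated by a strict rise. Lemma~\ref{lem:merge} then gives a strictly cheaper feasible control, a contradiction.

The arc on $[t^-,t^+]$ is therefore a descent whose endpoints form a pair $(A,B)\in\mc K(P)$. We have $V^*(P)=J(u)\ge\Phi(A,B)\ge V^*(P)$. So $(A,B)$ is a minimizing pair, and $u=u_{A,B}$ by Lemma~\ref{lem:box}. \qed

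\begin{proof}[Proof of Corollary~\ref{cor:B}]
Assumption~\ref{as:2} holds strictly, so every optimal control is some $u_{A,B}$. In the variable $v=1/y$,
\[
f=v-\frac{\gamma}{xb(x)}\,\frac{v}{g(1/v)} .
\]
This is concave in $v$, since $v/g(1/v)$ is the perspective of the convex function $1/g$. So the inner minimum in \eqref{eq:Phi} is attained at $y_1$ or $y_2$. By Lemma~\ref{lem:box}, the descent consists of a horizontal piece at the level $y_1$, a lockdown, and a horizontal piece at the level $y_2$, some of which may be absent.

There is no horizontal piece at a level $\ell<\bar y$. Indeed, let $\varphi$ be $\mc C^1$ and supported in the interior of the abscissa range of such a piece. Since $R>1$ there, the curves $y=\ell+\eps\varphi(x)$ satisfy \eqref{eq:real} and stay in $\mc D$ for small $|\eps|$. Optimality and \eqref{eq:line} give $\int f_y(x,\ell)\varphi(x)\de x=0$. Hence $\theta(\cdot,\ell)=1$ on an interval, which contradicts strictness.

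If the lockdown were absent, we would have $y_1=y_2=\bar y$, which is excluded by Corollary~\ref{cor:A}(iii). So $y_2<\bar y$, and the control has the stated form.

Finally, let $y^*(x)$ be the graph of the filling-the-box trajectory from $P=(x_0,y_0)$. If $t_1>0$, the abscissa $\xi$ of the lockdown lies in $(\bar x,x_0)$ and can be varied in both directions. By \eqref{eq:line},
\[
\gamma J=\log\frac{y_0}{\lambda^{-1}(\xi)}+\int_\xi^{x_0}f(x,y^*(x))\de x .
\]
Since $\lambda^{-1}$ is an orbit, the derivative in $\xi$ is $f(\xi,\lambda^{-1}(\xi))-f(\xi,y^*(\xi))$, and it must vanish.
\end{proof}

\section{Counterexamples}\label{sec:counter}
The first three examples show that hypotheses used above cannot simply be omitted. The last one measures how badly filling the box can perform.

\begin{example}[Condition (C1) does not follow from $\beta_y\le0$]
Let $\beta=\gamma(21/4-5x)$ and $\bar y=1/10$. Then $E=0$, so (C2) holds. We have $R-1=5(x-1/4)(4/5-x)$ and
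\[
H:=\int_{1/4}^{4/5}\rho\de x=\frac{11}{20}-\frac4{21}\log\frac{256}{25}>0.106>\bar y .
\]
Take $x_0$ slightly above $4/5$ and $r_0=-\int_{4/5}^{x_0}\rho\de x>0$. The orbit of $(x_0,r_0)$ falls to zero at $x=4/5$, so this state is safe. For $r>r_0$ the orbit survives and peaks at $r-r_0+H$. So (C1) fails, and filling the box is not optimal from every state. In particular, the hypothesis on $R(\cdot,0)$ cannot be deleted from Corollary~\ref{cor:A}(i).
\end{example}

\begin{example}[One descent may not suffice without Assumption~\ref{as:2}(b)]
Let $\bar y=0.1$, $P=(0.8,0.1)$ and
\[
\beta=\gamma\Big(4+\eps\,\zeta(x)\sin\frac{y-\bar y}{\eps^2}\Big),
\]
where $\zeta$ is smooth, vanishes for $x\le0.7$, and has $\zeta(0.8)=1$. For small $\eps>0$ we have $R_x>0$ and $E(P)=1/(40\eps)>R(P)-1>0$. By Remark~\ref{rem:bad}, filling the box is not optimal from $P$.

The rate is constant for $x\le0.7$, and $\Gamma\subset\{x<0.7\}$ because $\int_{1/4}^{0.7}(1-\frac1{4x})\de x>\bar y$. By Corollary~\ref{cor:A}(i) for the constant rate, an optimal trajectory must fill the box from the abscissa $0.7$ on. It thus first meets $\Gamma$ at $(\bar x,\bar y)$. The only policy with a single descent ending there is filling the box itself. So no policy with a single descent is optimal from $P$.
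\end{example}

\begin{example}[The optimal descent can be curved when $1/g$ is not convex]
Let $\beta=2\gamma/(1-y^2/2)$, $\bar y=0.2$ and $P=(0.51,0.2)$, so that $\bar x=0.49$. Here
\[
f=\frac{2x-1}{2xy}+\frac y{4x},
\]
which is strictly decreasing in $y$ below $\sigma(x)=\sqrt{[4x-2]_+}$ and strictly increasing above it. By \eqref{eq:line}, an arc in $\mc W$ from $P$ to $(\bar x,\bar y)$ costs $\gamma^{-1}\int_{0.49}^{0.51}f\de x$, and it satisfies $y\ge\lambda^{-1}(x)$. The integrand is minimized only by $y=\max\{\sigma(x),\lambda^{-1}(x)\}$. Since $\sigma(0.51)=\bar y$, this curve is an arc from $P$: a descent along the parabola $y^2=4x-2$, followed by a free arc along $\Gamma$. It is therefore the optimal trajectory, and it contains no lockdown.
\end{example}

\begin{example}[Filling the box can lose an unbounded factor]
Let $\beta=2\gamma y/\bar y$ with $\bar y<1/2$, and let $P=(1-\bar y,\bar y)$. A lockdown that halves $y$ leads to a state with $R<1$, which is safe. So $V^*(P)\le\gamma^{-1}\log2$. On the other hand,
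\[
V(P)=\frac1{\gamma\bar y}\int_{1/2}^{1-\bar y}\Big(1-\frac1{2x}\Big)\de x\longrightarrow\infty\qquad\text{as }\bar y\to0 .
\]
\end{example}

\section{Conclusion}\label{sec:concl}
Among the infection rates satisfying Assumption~\ref{as:1}, we have characterized those for which filling the box is optimal from every initial state. Under Assumption~\ref{as:2}, which includes separable positive feedback with $R_x>0$, we have reduced the problem to an explicit minimization over two parameters and shown that one intervention suffices.

Several questions remain open. We have not determined the optimal control when (C1) fails, where ending the epidemic between two waves competes with managing the later one. Nor have we done so when (C2) and Assumption~\ref{as:2} both fail. Finally, our price formula uses the linearity of the cost and the fact that the state is planar, so nonlinear costs, delays and structured populations would need other arguments.

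\appendix
\section{Proof of Proposition \ref{prop:wp}}\label{app}
(i) The right side of \eqref{eq:sys} is locally Lipschitz on $\mc S_+$, so Carath\'eodory's theorem gives local existence and uniqueness. The ratios $\dot x/x$ and $\dot y/y$ are bounded, $\dot x\le0$, and $\dot x+\dot y=-\gamma y$. So on bounded time intervals the solution stays in a compact subset of $\mc S_+$, and it is global. The last identity gives $\int_0^\infty y\de t\le1/\gamma$. Since $y$ is Lipschitz, it tends to $0$. Finally, $|\dot x|/x\le\|\beta\|_\infty y$.

(ii) For any solution, $\dot y=0$ a.e.\ on $\{y=\bar y\}$, which forces $u=\rho\ge0$ there. This proves the last claim.

For existence we use Skorokhod's reflection map \cite{Sk}. With $w=x+y$, consider
\[
w(t)=w(0)-\gamma\int_0^ty\de\tau,\qquad y(t)=\psi(t)-K(t),
\]
where
\[
\psi(t)=y(0)+\gamma\int_0^t\big(R(w-y,y)-1\big)y\de\tau,\qquad K(t)=\max_{0\le\tau\le t}[\psi(\tau)-\bar y]_+ .
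\]
The map $\psi\mapsto K$ is $1$-Lipschitz for the uniform norm, so the contraction principle gives a solution $(w,y)$ on a short time interval. It has $y\le\bar y$. The function $K$ is Lipschitz, non-decreasing, and locally constant on $\{y<\bar y\}$, and $\dot K=\dot\psi$ a.e.\ on $\{y=\bar y\}$. Hence $u=\dot K/(\gamma Ry)$ takes values in $[0,1)$, vanishes a.e.\ on $\{y<\bar y\}$, and generates $(w-y,y)$ through \eqref{eq:sys}. By the bounds in (i), the construction continues for all times.

For uniqueness, take two controls as in the statement and set $K_i=\gamma\int_0^tu_iR(x_i,y_i)y_i\de\tau$. Since $K_i$ grows only when $y_i=\bar y$, we have $(y_1-y_2)(\dot K_1-\dot K_2)\ge0$ a.e. Gronwall's inequality applied to $(w_1-w_2)^2+(y_1-y_2)^2$ shows that the two solutions coincide, and hence so do the controls. \qed

\end{document}
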